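\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{exmp}{Example}

\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hub}{\mathsf{h}}
\newcommand{\pen}{\mathsf{f}}
\newcommand{\ent}{\mathsf{d}}

\title{On Deterministic Stepsizes for Monte Carlo Exploring Starts\\
with an Unknown Start Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo Exploring Starts (MCES) converges under a nonuniform start distribution if its stepsizes are computed from visit counts or from the distribution itself. We ask what deterministic stepsizes in $[0,1]$ can achieve when the distribution is unknown. The setting is the state-value, initial-visit algorithm on stochastic shortest path problems with $n$ states and only proper policies. We construct one nonincreasing schedule, bounded by $n/t$, that converges with probability 1 for every such problem and every positive start distribution. We then show that no schedule of this order is fast for all start distributions. On an explicit problem with a fixed initial vector, the two known rules need $O(n^5)$ iterations, whereas every deterministic $O(n/t)$ schedule needs $2^{\Omega(\sqrt n)}$ iterations, with probability at least $1/2$, for some nearly uniform start distribution. If the schedule is also nonincreasing, five states give a gap of $O(H^2)$ against $\exp(H^{1/10})$, where episodes have mean length $O(H)$. Schedules with larger steps obey a trade-off between convergence time and variance.
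\end{abstract}

\section{Introduction}

Monte Carlo Exploring Starts (MCES), or optimistic policy iteration, is among the simplest methods of reinforcement learning \cite[Chapter 5]{sutton}. In the version studied here, each iteration draws a start state from a distribution $p$, simulates one episode under the current greedy policy, and moves the estimate at that state towards the observed cost. The greedy step compares estimates at different states. Convergence therefore depends on the relative speeds at which these estimates move, and hence on $p$.

Tsitsiklis \cite{tsitsiklis} proved convergence for discounted problems with uniform $p$, and pointed to state-dependent stepsizes as a remedy for nonuniform $p$. Chen \cite{chen18} and Liu \cite{liu} treated stochastic shortest path problems. For nonuniform $p$, Liu \cite[Section 5]{liu} proved convergence under two rules. One uses the reciprocal of the visit count; it is random and needs no knowledge of $p$. The other divides a scalar stepsize by $p(i)$; it is deterministic and needs $p$. Chen \cite{chen26} has since shown that an uncorrected scalar stepsize can cycle with three states, even for $p$ arbitrarily close to uniform. For the action-value algorithm, Oliviers and Vinnicombe \cite{ov1,ov2} showed that it is enough to equalize the update speeds of the actions within each state. Their correction still uses the sampling probabilities of the estimates that are compared. Finite-sample upper bounds for a modified MCES algorithm appear in \cite{cry}.

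In this paper, we ask whether the deterministic rule of \cite{liu} can be freed from its knowledge of $p$. For convergence alone, the answer is yes. Theorem \ref{thm:universal} gives a nonincreasing schedule bounded by $n/t$ that depends only on the number $n$ of states. It converges for all positive $p$ on all problems whose policies are proper.

For the speed of convergence, the answer is no. We give an example, with a fixed initial vector, that both rules of \cite{liu} solve in polynomially many iterations. Theorem \ref{thm:main} limits the progress on this example of \emph{every} deterministic schedule with values in $[0,1]$. The schedule may be designed with full knowledge of the problem, and with knowledge of $p$ up to any fixed relative error. If its steps are $O(n/t)$, or if it estimates a mean with variance within a constant factor of a sample average, then it needs $2^{\Omega(\sqrt n)}$ iterations for some $p$ (Corollary \ref{cor:exp}). For nonincreasing $O(1/t)$ schedules, a superpolynomial gap already occurs with five states (Theorem \ref{thm:five}). The counterexamples of \cite{chen26} keep the ratios between the stepsizes fixed. To our knowledge, neither convergence for all $p$ nor lower bounds were known for deterministic schedules whose ratios vary with time.

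The proof of Theorem \ref{thm:universal} uses the residual argument of \cite{tsitsiklis,liu} and lock-in near the optimal value, which is also used in \cite{ov2}. Sweeping through a dense set of candidate gains is an idea from universal adaptive control \cite{martensson}, although here the sweep uses no feedback. Harmonic stepsizes are known to be exponentially slow for $Q$-learning \cite{evendar}. Our lower bounds have a different cause, since harmonic stepsizes matched to $p$ are fast on our example.

Section \ref{sec:pre} sets up the problem, and Section \ref{sec:universal} constructs the universal schedule. Section \ref{sec:ex} introduces the example. The lower bounds are proved in Sections \ref{sec:lower} and \ref{sec:five}, and Section \ref{sec:con} states what remains open. Two martingale estimates are proved in the Appendix.

\section{Problem formulation and preliminaries}\label{sec:pre}

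\subsection{Stochastic shortest path problem}

We use the notation of \cite{liu}. There are $n$ states, finitely many actions, and an additional cost-free terminal state. A policy $\mu$ assigns an action to each state. It has a cost vector $g_\mu\in\mathbb{R}^n$ and a substochastic transition matrix $P_\mu$. It is \emph{proper} if it terminates with probability 1 from every state.

\begin{assum}\label{as:proper}
Every policy is proper.
\end{assum}

The expected total cost of $\mu$ is then $J^\mu=(I-P_\mu)^{-1}g_\mu$, where $(I-P_\mu)^{-1}=\sum_{k\ge0}P_\mu^k$ is nonnegative. Define
\[
T_\mu J=g_\mu+P_\mu J,\qquad TJ=\min_\mu T_\mu J,\qquad J^*=\min_\mu J^\mu .
\]
Minima and inequalities between vectors are taken by components. A policy is \emph{greedy} for $J$ if $T_\mu J=TJ$, and \emph{optimal} if $J^\mu=J^*$. We write $\norm{\cdot}$ for the maximum norm and $\norm{\cdot}_2$ for the Euclidean norm.

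\subsection{Optimistic policy iteration with nonuniform starts}

Fix a vector $J_0$ and a distribution $p$ with all $p(i)>0$. At iteration $t\ge0$, a policy $\mu_t$ greedy for $J_t$ is selected, with ties broken arbitrarily. Let $\F_t$ be the history up to this point. A start state is drawn from $p$ independently of $\F_t$, and $\chi_t(i)$ is the indicator that it equals $i$. An episode from this state under $\mu_t$ has total cost $R_t$, and
\begin{equation}\label{eq:J}
J_{t+1}(i)=J_t(i)+\chi_t(i)\gamma_t(i)\big(R_t-J_t(i)\big).
\end{equation}
Given $\F_t$ and the start state $i$, the return $R_t$ has mean $J^{\mu_t}(i)$. Its second moment is bounded by a constant that depends only on the problem.

The two rules of \cite[Section 5]{liu} are
\begin{align}
\gamma_t(i)&=1\Big/\sum\nolimits_{s\le t}\chi_s(i)\quad\text{when }\chi_t(i)=1,\label{eq:count}\\
\gamma_t(i)&=\hat\gamma_t/p(i),\label{eq:known}
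\end{align}
where $\sum_t\hat\gamma_t=\infty$ and $\sum_t\hat\gamma_t^2<\infty$. Under Assumption \ref{as:proper}, both give $J_t\to J^*$ with probability 1.

A \emph{schedule} is a deterministic sequence of vectors $\gamma_t\in[0,1]^n$. For $0<\eta\le1/2$, let $\mathcal{P}_\eta$ be the set of distributions with $\abs{np(i)-1}\le\eta$ for all $i$.

\subsection{Preliminaries}

\begin{lem}[{\cite[Section 2.2]{bt}}]\label{lem:contraction}
Under Assumption \ref{as:proper}, there are $\beta\in[0,1)$ and a positive vector $\theta$ such that $T$ and all $T_\mu$ are contractions of modulus $\beta$ in the norm $\norm{J}_\theta=\max_i\abs{J(i)}/\theta(i)$. Their fixed points are $J^*$ and $J^\mu$.
\end{lem}

\begin{lem}\label{lem:residual}
Let Assumption \ref{as:proper} hold, let $\mu$ be greedy for $J$, and put $c=TJ-J$. Then
\begin{enumerate}
\item $(I-P_\mu)(J^\mu-J)=c$ and $J^\mu=TJ+P_\mu(I-P_\mu)^{-1}c$;
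\item $TJ'-J'\le c+(P_\mu-I)(J'-J)$ for every $J'$;
\item $\mu$ is optimal if $\norm{J-J^*}\le2\rho$, where $\rho>0$ depends only on the problem.
\end{enumerate}
\end{lem}

\begin{proof}
Item (1) follows from $J^\mu=g_\mu+P_\mu J^\mu$ and $TJ=g_\mu+P_\mu J$. The right side of item (2) equals $T_\mu J'-J'$. For item (3), a nonoptimal policy $\nu$ has $T_\nu J^*\ne J^*=TJ^*$. By continuity, $\nu$ is not greedy anywhere near $J^*$, and there are finitely many policies.
\end{proof}

We also use the following consequence of induction. If $a_t\in[0,1]$, $\eps\ge0$, and $y_{t+1}\le(1-a_t)y_t+a_t\eps$ for $s\le t<s'$, then
\begin{equation}\label{eq:compare}
y_{s'}\le\abs{y_s}\exp\Big(-\sum_{s\le t<s'}a_t\Big)+\eps .
\end{equation}

\section{Convergence without knowledge of the start distribution}\label{sec:universal}

Enumerate the rational points of $(0,1]^n$. Let $u^k$ be the $k$th point, with every component below $1/k$ raised to $1/k$. Each point of $(0,1]^n$ is then the limit of a subsequence of $(u^k)_{k\ge1}$. Define
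\begin{equation}\label{eq:universal}
\bar\gamma_t(i)=\frac{n\,u^k(i)}{t+n}\quad\text{if }\ n2^{(k-1)^2}\le t+n<n2^{k^2},
\qquad \gamma_t(i)=\min_{s\le t}\bar\gamma_s(i),
\end{equation}
and consider the windows $W_k=\{t:\ kn2^{(k-1)^2}\le t+n<n2^{k^2}\}$.

\begin{lem}\label{lem:schedule}
The schedule \eqref{eq:universal} is nonincreasing, with $\gamma_t(i)\le n/(t+n)$ and $\sum_t\gamma_t(i)=\infty$. Moreover, $\gamma_t=\bar\gamma_t$ on $W_k$, and $\sum_{t\in W_k}1/(t+n)\ge k\ln2$.
\end{lem}

\begin{proof}
Monotonicity and the upper bound are immediate. Let $t\in W_k$ and $s\le t$. If $s+n<n2^{(k-1)^2}$, then $\bar\gamma_s(i)\ge1/(k2^{(k-1)^2})\ge\bar\gamma_t(i)$. For the other $s$, the same vector $u^k$ is used, so again $\bar\gamma_s(i)\ge\bar\gamma_t(i)$. Thus $\gamma_t=\bar\gamma_t$. The harmonic sum over $W_k$ is at least $\ln(2^{2k-1}/k)\ge k\ln2$. Hence each window contributes at least $n\ln2$ to $\sum_t\gamma_t(i)$.
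\end{proof}

A long window with nearly the right ratios brings $J_t$ close to $J^*$. After that, the ratios no longer matter.

\begin{thm}\label{thm:universal}
For every $n$-state problem satisfying Assumption \ref{as:proper}, every positive $p$, and every $J_0$, iteration \eqref{eq:J} with the schedule \eqref{eq:universal} converges to $J^*$ with probability 1.
\end{thm}

\begin{proof}
We first remove the noise. Let $D_t$ be the diagonal matrix with entries $p(i)\gamma_t(i)$, and write
\[
J_{t+1}=J_t+D_t(J^{\mu_t}-J_t)+\xi_t,\qquad \E[\xi_t\mid\F_t]=0 .
\]
Convexity of the square gives $\E J_{t+1}(i)^2\le(1-p(i)\gamma_t(i))\E J_t(i)^2+p(i)\gamma_t(i)C$ for a constant $C$. So $J_t$ is bounded in $L^2$, and $\E\norm{\xi_t}^2=O((t+n)^{-2})$. The martingale series $\sum_t\xi_t$ and $\sum_t(P_{\mu_t}-I)\xi_t$ therefore converge with probability 1. Fix a sample path on which both converge, and put
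\[
\eps_t=\sum_{s\ge t}\xi_s,\quad \tilde J_t=J_t+\eps_t,\quad
c_t=TJ_t-J_t,\quad \tilde c_t=c_t+\sum_{s\ge t}(P_{\mu_s}-I)\xi_s .
\]
Then $\eps_t\to0$, $\tilde c_t-c_t\to0$, and
\begin{equation}\label{eq:tilde}
\tilde J_{t+1}=(I-D_t)\tilde J_t+D_t(J^{\mu_t}+\eps_t).
\end{equation}
In particular, all these sequences are bounded.

Let $p_{\min}=\min_ip(i)$ and $\hat\gamma_t=np_{\min}/(t+n)$. Choose a subsequence of indices $k$ along which $u^k(i)\to p_{\min}/p(i)$ for all $i$. Below, $o(1)$ refers to this subsequence and is uniform over the indicated part of $W_k$. On $W_k$ we have $D_t=\hat\gamma_t(I+o(1))$. By Lemma \ref{lem:residual}(1) and (2),
\[
\tilde c_{t+1}\le\tilde c_t+(P_{\mu_t}-I)D_t(J^{\mu_t}-J_t)
=(1-\hat\gamma_t)\tilde c_t+\hat\gamma_t\,o(1).
\]
By Lemma \ref{lem:schedule}, we can split $W_k$ into two consecutive parts, over each of which the sum of $\hat\gamma_t$ tends to infinity. By \eqref{eq:compare}, $c_t\le o(1)$ on the second part. There, Lemma \ref{lem:residual}(1) gives $J^*\le J^{\mu_t}\le TJ_t+o(1)$. Lemma \ref{lem:contraction} and \eqref{eq:tilde} now yield
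\[
\norm{\tilde J_{t+1}-J^*}_\theta\le\big(1-(1-\beta)\hat\gamma_t\big)\norm{\tilde J_t-J^*}_\theta+\hat\gamma_t\,o(1).
\]
By \eqref{eq:compare} again, the values of $\tilde J_t$ at the ends of the chosen windows tend to $J^*$.

Hence there is a time $s$ such that $\Vert\tilde J_s-J^*\Vert\le\rho$ and $\norm{\eps_t}\le\rho$ for all $t\ge s$. Suppose that $t\ge s$ and $\Vert\tilde J_t-J^*\Vert\le\rho$. Then $\mu_t$ is optimal by Lemma \ref{lem:residual}(3), and so
\[
\tilde J_{t+1}-J^*=(I-D_t)(\tilde J_t-J^*)+D_t\eps_t .
\]
This preserves the bound $\rho$, so the identity holds for all $t\ge s$. Since $\eps_t\to0$ and $\sum_t\gamma_t(i)=\infty$, it follows from \eqref{eq:compare} that $J_t\to J^*$.
\end{proof}

\section{An example that penalizes unequal update speeds}\label{sec:ex}

\begin{exmp}\label{ex:main}
Let $m\ge2$ and $H\ge8$ be integers, and put $q=1/(H+1)$. There are $n=m+3$ states: the \emph{probes} $1,\dots,m$, a hub $\hub$, a penalty state $\pen$, and an entry state $\ent$. The actions are $0,1,\dots,m$.
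\begin{itemize}
\item At a probe, every action has cost 0 and leads to $\hub$.
\item At $\pen$, every action has cost 1 and terminates.
\item At $\hub$, every action has cost 0. Action 0 terminates with probability $q$, and otherwise leads to a uniformly chosen probe. Action $j\ge1$ leads to $\pen$ with probability $q$, and otherwise to probe $j$.
\item At $\ent$, action 0 has cost 0 and leads to a uniformly chosen probe. Every other action has cost $1/2$ and terminates.
\end{itemize}
The initial vector is $J_0=(1,\dots,1)$.
\end{exmp}

All policies are proper, and every episode has mean length at most $2H+4$. The optimal value is 1 at $\pen$ and 0 elsewhere. Set $b_t=0$ if $\mu_t(\hub)=0$, and $b_t=1$ otherwise. An episode from a probe or from the hub has total cost exactly $b_t$. Thus the returns carry no simulation noise. For stepsizes in $[0,1]$, we have $J_t\in[0,1]^n$ and $J_t(\pen)=1$ for all $t$.

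From now on, the index $j$ ranges over the probes. Let $x_t=\min_jJ_t(j)$. At the hub, the greedy step compares $(1-q)\frac1m\sum_jJ_t(j)$ with $q+(1-q)x_t$. So action 0 is greedy exactly when
\begin{equation}\label{eq:good}
\sum_j\big(J_t(j)-x_t\big)\le m/H ,
\end{equation}
and it is the only greedy action if the inequality is strict. We call $t$ a \emph{good time} if $b_t=0$. Time 0 is good.

The probe estimates can decrease only at good times, when they nearly agree. If they decrease at different speeds, they separate. The hub then switches to a costly action, which drives them back up. We measure progress by
\[
\tau=\inf\{t:\ t\text{ is good and }x_t\le1/2\}.
\]

\begin{lem}\label{lem:good}
Consider Example \ref{ex:main} with any schedule.
\begin{enumerate}
\item Let $t'$ be the last good time before $t$. Then $J_t(j)\ge J_{t'}(j)$ for all probes but at most one, and that one satisfies $J_t(j)\ge J_{t'}(j)-\gamma_{t'}(j)$. If $t''\ge t$ is the next good time, then $J_t(j)\le J_{t''}(j)$ for all probes.
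\item Consecutive good times $t'<t''$ satisfy $x_{t''}\ge x_{t'}-2/H$.
\item For all $t<\tau$, we have $\norm{J_t-J^*}>1/2$ and $J^{\mu_t}(\ent)\ge J^*(\ent)+1/2$.
\end{enumerate}
\end{lem}

\begin{proof}
The update at $t'$ changes at most one probe, by at most its stepsize. Updates at times that are not good move probes towards 1. This proves item (1). Together with \eqref{eq:good} at $t''$, it gives $(m-1)(x_{t'}-x_{t''})\le m/H$, and item (2) follows.

Let $t<\tau$. At the last good time up to $t$, all probe estimates exceed $1/2$. By item (1), at least one still does at time $t$. If $t$ is good, the greedy action at $\ent$ pays $1/2$. If $t$ is not good, every action at $\ent$ leads to a total cost of at least $1/2$.
\end{proof}

We first check that the example is easy for both rules of \cite{liu}.

\begin{prop}\label{prop:upper}
In Example \ref{ex:main}, let $p\in\mathcal{P}_{1/2}$. Use either \eqref{eq:count}, or \eqref{eq:known} with $\hat\gamma_t=1/(t+2n)$. With probability at least $9/10$, the policy $\mu_t$ is optimal and $\norm{J_t-J^*}\le1/4$ for all $t\ge Cn^2H^2$, where $C$ is an absolute constant.
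\end{prop}

\begin{proof}
Both rules have stepsizes in $[0,1]$. Put $\zeta_s(i)=\chi_s(i)/p(i)-1$, which has conditional mean 0 and conditional variance at most $2n$. The return from $i$ equals $J^{\mu_s}(i)\in[0,1]$. Summing \eqref{eq:J} gives
\begin{equation}\label{eq:average}
(t+n_0)J_t(i)=n_0+\sum_{s<t}J^{\mu_s}(i)+U_t(i),
\end{equation}
where
\begin{align*}
n_0&=0, & U_t(i)&=\sum_{s<t}\zeta_s(i)J^{\mu_s}(i)-J_t(i)\sum_{s<t}\zeta_s(i) &&\text{for \eqref{eq:count}},\\
n_0&=2n-1, & U_t(i)&=\sum_{s<t}\zeta_s(i)\big(J^{\mu_s}(i)-J_s(i)\big) &&\text{for \eqref{eq:known}}.
\end{align*}
Apply Lemma \ref{lem:mart}(1) to each of these martingale sums, of which there are at most $2n$, with $v=2n$, $\eps=1/(5H)$ and $t_*=4000n^2H^2$. With probability at least $9/10$, we obtain $\abs{U_t(i)}\le2t/(5H)$ for all $i$ and all $t\ge t_*$. We work on this event.

Since $J^{\mu_s}(j)=b_s$ for every probe, any two probe estimates differ by at most $4/(5H)$ when $t\ge t_*$. Thus \eqref{eq:good} is strict and $b_t=0$. For $t\ge10t_*$, equation \eqref{eq:average} bounds the estimates at the probes and the hub by $2t_*/t+2/(5H)\le1/4$. From then on, action 0 is also selected at $\ent$, so $\mu_t$ is optimal. Finally, $J_t(\ent)\le11t_*/t+2/(5H)\le1/4$ for $t\ge55t_*$.
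\end{proof}

Both lower bounds rest on the next lemma. It says that, before time $\tau$, the probe estimates must cross many narrow bands together.

\begin{lem}\label{lem:cross}
Consider Example \ref{ex:main} with any schedule. Let $m/H\le\delta\le1/8$, $N=\lfloor1/(8\delta)\rfloor$, and $L_k=3/4-(2k-1)\delta$. If $\tau<\infty$, there are good times
\[
H/8\le s_1<t_1\le s_2<t_2\le\dots\le s_N<t_N\le\tau
\]
such that, for $1\le k\le N$,
\begin{enumerate}
\item $x_{s_k}-x_{t_k}\ge\delta$;
\item at each $t\in[s_k,t_k]$, all probes but at most one satisfy $\abs{J_t(j)-L_k}\le2\delta$, and the remaining one satisfies $\abs{J_t(j)-L_k}\le2\delta+\sup_{s\ge H/8}\gamma_s(j)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $t_k$ be the first good time with $x_t\le L_k-\delta$. Since $L_N-\delta\ge1/2$, we have $t_k\le\tau$. Let $s_k$ be the last good time before $t_k$ with $x_t\ge L_k$. It exists because $x_0=1$. Item (1) is then clear.

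By Lemma \ref{lem:good}(2), $x_t$ drops by at most $2/H\le\delta$ from one good time to the next. Hence $L_k-2\delta\le x_t\le L_k+\delta$ at all good times in $[s_k,t_k]$. In particular, $x_{t_k}\ge L_{k+1}$, so $t_k\le s_{k+1}$. Also $1-2s_1/H\le x_{s_1}\le3/4$, so $s_1\ge H/8$.

By \eqref{eq:good}, all probe estimates lie within $2\delta$ of $L_k$ at the good times in $[s_k,t_k]$. Lemma \ref{lem:good}(1) gives item (2) at the other times.
\end{proof}

\section{A lower bound for arbitrary schedules}\label{sec:lower}

We make half of the probes slightly more likely than the others. We then weight the estimates, with weights of both signs, so that the common return $b_t$ almost cancels from the drift of the weighted sum. The cancellation works for any behaviour of $b_t$, so we never have to follow the sequence of policies.

\begin{thm}\label{thm:main}
In Example \ref{ex:main}, let $m$ be even, $H\ge m^{3/2}$, and $4/\sqrt m\le\eta\le1/2$. For every schedule and every integer $\bar t\ge1$, there is $p\in\mathcal{P}_\eta$ such that
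\[
\Prob(\tau\le\bar t)\le\frac{1100}{\eta^2n^2}\sum_{H/8\le t<\bar t}\norm{\gamma_t}_2 .
\]
\end{thm}

\begin{proof}
Denote the sum by $\Lambda$. The assumptions imply $m\ge64$, so $n/m\le67/64$, and it suffices to prove the bound $1024\Lambda/(\eta^2mn)$. We may assume that
\begin{equation}\label{eq:small}
\Lambda\le\eta mn/512,
\end{equation}
since otherwise this bound exceeds 1.

\emph{Choice of $p$.} Divide the probes into pairs. Give the two probes in each pair opposite signs $\sigma_j=\pm1$, by independent fair coins. Since the stepsizes are nonnegative, $\sum_j\sigma_j\gamma_t(j)$ has second moment at most $\norm{\gamma_t}_2^2$. We can therefore fix signs with $\sum_j\sigma_j=0$ and
\begin{equation}\label{eq:signs}
\sum_{H/8\le t<\bar t}\Big|\sum_j\sigma_j\gamma_t(j)\Big|\le\Lambda .
\end{equation}
Let $p(j)=(1+\eta\sigma_j)/n$, and give each of the other three states probability $1/n$.

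\emph{The weighted sum.} Define $z_t=\sum_j(\eta-\sigma_j)J_t(j)$. Because $(\eta-\sigma_j)(1+\eta\sigma_j)=-(1-\eta^2)\sigma_j$, its drift is
\begin{equation}\label{eq:drift}
\Delta_t=\E[z_{t+1}-z_t\mid\F_t]=-\frac{1-\eta^2}{n}\sum_j\sigma_j\gamma_t(j)\big(b_t-J_t(j)\big).
\end{equation}
Consider the martingale $Y_t=\sum_{H/8\le s<t}(z_{s+1}-z_s-\Delta_s)$. Only one state is updated at a time, $p(j)(\eta-\sigma_j)^2\le2/n$, and $\sum_j\gamma_t(j)^2\le\sqrt m\norm{\gamma_t}_2$. Hence
\begin{equation}\label{eq:variance}
\E Y_{\bar t}^2\le2\sqrt m\,\Lambda/n .
\end{equation}

\emph{The crossings.} Suppose that $\tau\le\bar t$. Apply Lemma \ref{lem:cross} with $\delta=1/\sqrt m$, so that $N\ge\sqrt m/16$. Put $\lambda=\eta\sqrt m/4\ge1$. At a good time, \eqref{eq:good} gives
\[
z_t-\eta mx_t=\sum_j(\eta-\sigma_j)\big(J_t(j)-x_t\big)\in\big[-(1-\eta)\delta,\ (1+\eta)\delta\big].
\]
Therefore, for every $k$,
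\begin{equation}\label{eq:drop}
z_{s_k}-z_{t_k}\ge\eta m\delta-2\delta=4\lambda-2\delta\ge3\lambda .
\end{equation}
For $s_k\le t<t_k$, substitute $b_t-J_t(j)=(b_t-L_k)+(L_k-J_t(j))$ in \eqref{eq:drift}. Both terms have absolute value at most 1. The second is at most $2\delta$ in absolute value for all probes but one. Thus
\[
n\abs{\Delta_t}\le\Big|\sum_j\sigma_j\gamma_t(j)\Big|+2\delta\sum_j\gamma_t(j)+\max_j\gamma_t(j)
\le\Big|\sum_j\sigma_j\gamma_t(j)\Big|+3\norm{\gamma_t}_2 .
\]
By \eqref{eq:signs} and \eqref{eq:small}, the sum of $\abs{\Delta_t}$ over all the intervals $[s_k,t_k)$ is at most $4\Lambda/n\le\eta m/128\le\lambda N/2$. So at least $N/2$ of the intervals each contribute at most $\lambda$. On each of these, \eqref{eq:drop} forces $\abs{Y_{t_k}-Y_{s_k}}\ge2\lambda$.

By Lemma \ref{lem:mart}(2), Markov's inequality and \eqref{eq:variance},
\[
\Prob(\tau\le\bar t)\le\frac2N\cdot\frac{\E Y_{\bar t}^2}{\lambda^2}\le\frac{1024\,\Lambda}{\eta^2mn}.\qedhere
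\]
\end{proof}

Theorem \ref{thm:main} says that a fast schedule must take large steps, and large steps have a statistical cost. To measure it, run the schedule with uniform starts on a problem with a single policy and returns of variance 1, beginning at the exact value. The mean-square error at state $i$ satisfies $v_0(i)=0$ and
\begin{equation}\label{eq:v}
v_{t+1}(i)=\Big(1-\frac1n\Big)v_t(i)+\frac1n\Big((1-\gamma_t(i))^2v_t(i)+\gamma_t(i)^2\Big).
\end{equation}
For comparison, each state receives about $t/n$ returns, and their average has variance about $n/t$.

\begin{cor}\label{cor:exp}
Let $m$, $H$ and $\eta$ be as in Theorem \ref{thm:main}, and let $K\ge1$. Suppose that a schedule satisfies one of the following conditions:
\begin{enumerate}
\item $\gamma_t(i)\le Kn/t$ for all $i$ and all $t\ge H/8$;
\item $v_t(i)\le Kn/t$ for all $i$ and all $t\ge H/8$.
\end{enumerate}
Then there is $p\in\mathcal{P}_\eta$ for which, with probability at least $1/2$,
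\[
\tau>\frac{H}{16}\,2^{\eta^2\sqrt n/(6600K)} .
\]
\end{cor}

\begin{proof}
Let $s\ge H/8$ be an integer, and let all sums run over $s\le t<2s$. We claim that $\sum\norm{\gamma_t}_2\le3Kn^{3/2}$. This is immediate under condition (1).

Under condition (2), fix $i$ and put $X=\frac1n(s\sum\gamma_t(i)^2)^{1/2}$, so that $\sum\gamma_t(i)\le nX$. By \eqref{eq:v},
\[
\gamma_t(i)^2/n\le v_{t+1}(i)-v_t(i)+2\gamma_t(i)v_t(i)/n .
\]
Summing gives $X^2\le K/2+2KX$, and hence $X\le3K$. The claim follows from $\sum\norm{\gamma_t}_2\le(s\sum\norm{\gamma_t}_2^2)^{1/2}$.

Now apply Theorem \ref{thm:main} with $\bar t=2^\ell\lceil H/8\rceil$, where $\ell=\lfloor\eta^2\sqrt n/(6600K)\rfloor$. It gives $\Prob(\tau\le\bar t)\le3300K\ell/(\eta^2\sqrt n)\le1/2$.
\end{proof}

Fix $\eta$ and take $H=\lceil m^{3/2}\rceil$. The deterministic rule in Proposition \ref{prop:upper} satisfies condition (1) with $K=2$ and needs $O(n^5)$ iterations. Every schedule that obeys the same bound but is chosen before $p$ needs $2^{\Omega(\sqrt n)}$ iterations for some $p\in\mathcal{P}_\eta$. More generally, suppose that a schedule makes $\tau$ polynomial in $n$, with probability above $1/2$, for all $p\in\mathcal{P}_\eta$. Then $v_t(i)$ exceeds $n/t$ by a factor $\Omega(\sqrt n/\log n)$ for some $i$ and some $t\ge H/8$. Since $H$ may be any larger polynomial in $n$, this loss cannot be confined to an initial phase of fixed polynomial length.

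\section{The case with five states}\label{sec:five}

The bound of Theorem \ref{thm:main} grows with the number of states. For nonincreasing schedules, two probes suffice. Such a schedule cannot change the ratio of its stepsizes often, so the weights in the sum can be allowed to vary with time.

\begin{thm}\label{thm:five}
In Example \ref{ex:main}, let $m=2$ and $0<\eta\le1/2$. Consider a schedule whose components are nonincreasing in $t$ and satisfy $\gamma_t(i)\le K/t$ for $t\ge1$. There is $p\in\mathcal{P}_\eta$ such that
\[
\Prob\big(\tau\le\exp(H^{1/10})\big)\le CH^{-1/90},
\]
where $C$ depends only on $K$ and $\eta$.
\end{thm}

\begin{proof}
All implied constants depend only on $K$ and $\eta$, and we may assume that $H$ is large. Put $\bar t=\lfloor\exp(H^{1/10})\rfloor$, $\eps=H^{-1/9}$ and $\delta=\eps^3$. Draw $\omega$ uniformly from $[-\eta,\eta]$ before the run, and include it in $\F_0$. Let $p(2)=(1+\omega)/5$ and $p(\pen)=(1-\omega)/5$, and give each other state probability $1/5$. It suffices to prove the bound on average over $\omega$.

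For $j=1,2$, put $r_t(j)=t\,p(j)\gamma_t(j)=O(1)$. Monotonicity gives $r_{t+1}(j)-r_t(j)\le K/t$. Being bounded, $r_t(j)$ thus has total variation $O(\ln\bar t)$ on $[1,\bar t]$. Define
\[
\kappa_t=r_t(1)-r_t(2),\qquad
\phi_t=\frac{r_t(2)\kappa_t}{\kappa_t^2+\eps^2},\qquad
\psi_t=r_t(2)-\phi_t\kappa_t=\frac{r_t(2)\eps^2}{\kappa_t^2+\eps^2}.
\]
The function $\kappa\mapsto\kappa/(\kappa^2+\eps^2)$ is bounded by $\eps^{-1}$ and has Lipschitz constant $\eps^{-2}$. So $\phi_t=O(\eps^{-1})$, and its total variation on $[1,\bar t]$ is $O(\eps^{-2}\ln\bar t)$. If $\gamma_t(2)=0$, then $\psi_t=0$. Otherwise, a change of variables from $\omega$ to $\kappa_t$ gives
\[
\E\psi_t\le\frac{1+\eta}{2\eta}\int_{-\infty}^{\infty}\frac{\eps^2\,d\kappa}{\kappa^2+\eps^2}=O(\eps).
\]

Let $y_t=J_t(1)-J_t(2)$. The drift of $J_t(j)$ is $r_t(j)(b_t-J_t(j))/t$, so the drift of $y_t$ is $[\kappa_t(b_t-J_t(2))-r_t(1)y_t]/t$. It follows that
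\begin{equation}\label{eq:two}
J_{t+1}(2)-J_t(2)=\phi_t(y_{t+1}-y_t)+\frac{\phi_tr_t(1)y_t}{t}+\frac{\psi_t\,(b_t-J_t(2))}{t}+\xi_t ,
\end{equation}
where $\xi_t$ is a martingale difference with $\abs{\xi_t}=O(1/(\eps t))$.

Suppose that $\tau\le\bar t$, and sum \eqref{eq:two} over the $N\le\eps^{-3}$ intervals $[s_k,t_k)$ of Lemma \ref{lem:cross}. At their endpoints, $\abs{y_t}\le2/H$ by \eqref{eq:good}. Inside them, $y_t=O(\delta)$ by Lemma \ref{lem:cross}(2). The left side sums to at most $-N(\delta-2/H)\le-1/10$. The sums of the four terms on the right are bounded in absolute value as follows.
\begin{enumerate}
\item Summation by parts on each interval bounds the first by $O(N/(\eps H)+\delta\eps^{-2}\ln\bar t)$.
\item The second is $O(\delta\eps^{-1}\ln\bar t)$.
\item The third is at most $\sum_{1\le t<\bar t}\psi_t/t$, whose mean is $O(\eps\ln\bar t)$.
\item The fourth is at most $2N\max_{t\le\bar t}\big|\sum_{H/8\le s<t}\xi_s\big|$. By Doob's inequality, this has mean $O(N/(\eps\sqrt H))$.
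\end{enumerate}
The total of these bounds is at least $1/10$ on the event $\tau\le\bar t$. Its mean is
\[
O\big(\eps\ln\bar t+\eps^{-4}H^{-1/2}\big)=O(H^{-1/90}).
\]
Markov's inequality completes the proof.
\end{proof}

On the same five-state problem, both rules in Proposition \ref{prop:upper} need $O(H^2)$ iterations. The deterministic one is itself nonincreasing and bounded by $10/t$, so the gap is due only to knowledge of $p$.

\section{Conclusions}\label{sec:con}

Knowledge of the start distribution can be removed from the deterministic convergence result of \cite{liu}, using a nonincreasing schedule of order $n/t$. Polynomial convergence time is then lost, for that schedule and for every other schedule of the same order. Counting visits avoids this loss on our example.

Two questions remain. First, we have not shown that \emph{all} deterministic schedules are superpolynomially slow. Theorem \ref{thm:main} leaves room for a schedule with much larger steps and a correspondingly larger variance. We do not know whether such a schedule can be polynomially fast on every problem with proper policies. Second, we do not know the best exponents in place of $\sqrt n$ and $H^{1/10}$, and we have not tried to optimize the constants.

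\appendix

\section{Martingale Estimates}

Both estimates below are standard. The second is the jump-counting inequality from the theory of martingale variation \cite{lepingle}. We need it because the times $s_k$ in Lemma \ref{lem:cross} are not stopping times.

\begin{lem}\label{lem:mart}
Let $Y_t$ be a square-integrable martingale with $Y_0=0$.
\begin{enumerate}
\item If every increment has second moment at most $v$, then for $\eps>0$ and every integer $t_*\ge1$,
\[
\Prob\big(\abs{Y_t}>\eps t\text{ for some }t\ge t_*\big)\le\frac{4v}{\eps^2t_*}.
\]
\item For $\lambda>0$, let $Z$ be the largest number of disjoint intervals $(s,t]\subseteq(0,\bar t]$ with $\abs{Y_t-Y_s}\ge2\lambda$. Then $\E Z\le\E Y_{\bar t}^2/\lambda^2$.
\end{enumerate}
\end{lem}

\begin{proof}
By Doob's inequality, the range $2^kt_*\le t\le2^{k+1}t_*$ contributes at most $2^{1-k}v/(\eps^2t_*)$ to the probability in item (1). Summing over $k\ge0$ gives the bound.

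For item (2), let $\nu_0=0$, and let $\nu_{k+1}$ be the first $t>\nu_k$ with $\abs{Y_t-Y_{\nu_k}}\ge\lambda$. If $(s,t]$ contains none of these stopping times, then $\abs{Y_t-Y_s}<2\lambda$. Hence
\[
\lambda^2Z\le\sum_{k\ge0}\big(Y_{\nu_{k+1}\wedge\bar t}-Y_{\nu_k\wedge\bar t}\big)^2 .
\]
By optional sampling, these increments are orthogonal. The right side therefore has mean $\E Y_{\bar t}^2$.
\end{proof}

\end{document}
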